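\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Area}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Divide and Measure]{Divide and Measure: Influence Variance,
Entropy, and Near-Optimal Partitions of Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Influence, heterogeneity, entropy, data purification,
stochastic localization}

\begin{abstract}
Huang, Mortveit and Reidys proposed the variance of the influence
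between training points as a measure of heterogeneity. They asked how
it relates to entropy, and whether it leads to an efficient way of
dividing a mixed sample. This article shows that the variance is a rate
of entropy production. The data are reweighted by the influence of
randomly chosen points until the variance is small. Up to factors
$1+O(\varepsilon)$, the area under the variance curve equals the entropy
of the resulting blocks and is at most the entropy of \emph{every}
partition into homogeneous classes. For separated classes the process
recovers the classes, and the area approximates their mixing entropy.
A second algorithm only deletes points, trains fewer than $2n$ models on
a sample of size $n$, and returns a partition with the same entropy
guarantee. Neither result needs convexity or knowledge of the number of
classes. For least squares and multinomial logistic regression an exact
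identity holds on every data set: an influence-driven diffusion ends in
a perfectly fitted block, and the area equals the initial training loss.
\end{abstract}
\maketitle

\section{Introduction}\label{S:intro}

Large training sets are pooled from many sources, and the record of
which point came from where is often lost. One model must then serve
several populations, although small models trained on the right pieces
might do better. Can a trained model tell us how mixed its data are, and
where to cut them?

Huang, Mortveit and Reidys~\cite{HMR} suggest that it can. They start
from the influence of one training point on the loss at
another~\cite{CW,KohLiang}, regard it as a random variable $X$ on pairs
of points, and take the variance $\V[X]$ as a measure of heterogeneity.
In their experiments $\V[X]$ behaves like the entropy
\[
  \Ent(p)=-\sum_{j=1}^{\ell}p_j\log p_j
\]
of the mixing proportions, and deleting points so as to lower it
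improves accuracy. They leave three problems open: a formal relation
between $\V[X]$ and entropy, an efficient purification algorithm with a
stopping rule, and a framework that does not need convexity. This paper
addresses all three.

\medskip

The relation cannot be a static one. If $H$ is the Hessian of the
training loss and $\Sigma$ is the covariance of the gradients, then
$\V[X]=\tr\bigl((H^{-1}\Sigma)^2\bigr)$. Comparing $\Sigma$ with $H$ is
White's specification test~\cite{White}, which Chesher~\cite{Chesher}
recognized as a local test for heterogeneity. A correctly specified
likelihood has $\Sigma=H$. For instance, fit a single log-odds parameter
to binary labels with mean $\bar y\in(0,1)$. Then
\begin{equation}\label{E:coin}
  X(z,z')=-\frac{(y-\bar y)(y'-\bar y)}{\bar y(1-\bar y)}
  \qquad\text{and}\qquad \V[X]=1\;,
\end{equation}
whatever the proportions of the two labels.

Our approach is to set the data weights in motion. We draw a training
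point $z'$ and a sign, replace each weight $w(z)$ by
\[
  w(z)\bigl(1\pm\gamma X(z,z')\bigr)\;,
\]
retrain, and repeat until the variance falls below a threshold. The
weights form a martingale, so the possible outcomes are blocks whose
average is the original sample. Each step produces about
$\frac12\gamma^2\V[X]$ units of entropy. The area $\Area$ under the
variance curve is therefore the entropy of the blocks, up to a small
relative error.

That observation is elementary. The difficulty is that this entropy
might be spent on noise, by cutting through the true populations. Our
main result, Theorem~\ref{T:area}, shows that almost none of it is. Call
a class homogeneous if its normalized gradients have small variance in
each direction, at every model that training can return. With a
threshold that exceeds this noise level by a logarithmic factor,
\begin{equation}\label{E:informal}
  \frac{1}{1+\varepsilon}
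  \left\{\begin{array}{c}\text{least entropy of}\\
  \text{low-variance blocks}\end{array}\right\}
  \le\Area\le
  \frac{1}{1-\varepsilon}
  \left\{\begin{array}{c}\text{least entropy of}\\
  \text{homogeneous classes}\end{array}\right\}.
\end{equation}
The classes can have any number, sizes and shapes, and the procedure is
told none of these. When they are separated, Corollary~\ref{C:sep} shows
that each run returns essentially one class and that
$\Area\approx\Ent(p)$. Theorem~\ref{T:cut} obtains the same entropy
guarantee for a partition in the ordinary sense.
Theorem~\ref{T:exact} drops the homogeneity assumption and gives an
exact identity for least squares and multinomial logistic regression.

\medskip

Reweighting by a martingale of linear tilts is Eldan's \emph{stochastic
localization}~\cite{Eldan13}; see~\cite{ChenEldan} for a general
framework. For the loss $\frac12\|z-\theta\|^2$ the diffusion of
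Theorem~\ref{T:exact} is Eldan's process, and its entropy formula is the
I-MMSE relation~\cite{GSV}. For~\eqref{E:coin} it is the Wright--Fisher
diffusion, whose mean absorption time is a multiple of the binary
entropy~\cite{Ewens}. In our setting the tilts are gradients of a model
that is retrained as the weights move. Eldan~\cite{Eldan20} and El Alaoui
and Montanari~\cite{EM} decompose any measure into pieces of average
covariance at most $\lambda\Id$, at an entropy cost of
$\log\det(\Id+\Cov/\lambda)$. That cost grows with the dimension and
with the distances between the populations. The bound
in~\eqref{E:informal} is instead a comparison with the best partition of
the given data.

Homogeneity is modeled on the spectral condition on gradients of
Charikar, Steinhardt and Valiant~\cite{CSV}. The closest algorithms are
the \emph{multifilters} for list-decodable estimation~\cite{DKS,DKKLT}
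and their extension to batches of regression data~\cite{DJKS}. They also
split along directions of large variance. They are given a lower bound
on the class sizes, and return a list of candidates computed from
overlapping subsets. For clustering points by their means, \cite{DKLP}
attains the optimal separation, which is smaller than ours by a factor
of order $\sqrt{\log n}$. Recursive spectral splitting appears
in~\cite{Boley,KVV}, splitting at a critical eigenvalue in~\cite{Rose},
and splitting by gradient similarity in~\cite{SMS}. We know of no earlier
algorithm whose entropy is within a factor $1+O(\varepsilon)$ of that of
the best homogeneous partition, even for clustering by means.

\medskip

Section~\ref{S:basic} fixes the terminology and states three lemmata.
Section~\ref{S:main} contains the theorems and an outline of the main
argument. Section~\ref{S:appl} applies them to mislabeled data,
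regression and sequence arrays. Section~\ref{S:disc} discusses their
limits, and Section~\ref{S:proofs} contains the proofs.

\section{Some preliminary facts}\label{S:basic}

Let $Z$ be a sample of $n$ points, with repetitions allowed. Let
$\Delta$ be the simplex of probability vectors on $Z$, and let $w_0$ be
the uniform vector. For a loss $L(z,\theta)$ that is differentiable in
$\theta\in\R^m$, put $f_w(\theta)=\sum_z w(z)L(z,\theta)$. Logarithms
are natural, and $\|\cdot\|$ is the Euclidean or the operator norm.

A \emph{context} consists of the loss, a training rule
$w\mapsto\theta_w$, and positive definite matrices $H_w$. We set
\begin{gather*}
  u_w(z)=H_w^{-1/2}\bigl(\nabla L(z,\theta_w)-\nabla f_w(\theta_w)\bigr)\;,\\
  X_w(z,z')=-\langle u_w(z),u_w(z')\rangle\;,\qquad
  A_w=\sum_z w(z)\,u_w(z)u_w(z)^T\;.
\end{gather*}
If $\theta_w$ minimizes $f_w$ and $H_w$ is the Hessian there, then $X_w$
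is the influence studied in~\cite{HMR}. The definition also admits a
deep network, trained by any deterministic rule, with a damped
Gauss--Newton matrix or the identity as $H_w$.

We write $\V[X_w]$ for the variance when $z$ and $z'$ are drawn
independently from $w$. In~\cite{HMR} the two points are distinct, which
changes the variance by $O(1/n)$ when the influences are bounded.

\begin{lemma}\label{L:var}
For all $z'$ we have $\sum_z w(z)X_w(z,z')=0$, and
$\V[X_w]=\tr A_w^2$. If $\Pi$ is an orthogonal projection commuting with
$A_w$, then $-\langle u_w(z),\Pi u_w(z')\rangle$ is centered in the same
way and has variance $\tr(\Pi A_w^2)$.
\end{lemma}

A \emph{stratification} of $Z$ is a random vector $W\in\Delta$ with
$\E W=w_0$. Its values are the \emph{blocks}, and its \emph{entropy} is
\[
  I(W)=\E\KL(W\,\|\,w_0)\le\log n\;.
\]
This is the mutual information between a point and its block. A
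partition gives a stratification: take the uniform vector on the part
that contains a random point. In that case $I(W)$ is the entropy of the
proportions of the parts.

We compare stratifications with a partition $Z=Z_1\cup\dots\cup Z_\ell$
into \emph{classes}, which our algorithms do not see. Put
$p_j=|Z_j|/n$, and let $\nu_j$ be uniform on $Z_j$. For a block $W$ put
$q_j=W(Z_j)$, and let $W_j$ be $W$ conditioned on $Z_j$.

\begin{lemma}\label{L:chain}
Every stratification satisfies
\begin{equation}\label{E:chain}
  I(W)=\Ent(p)-\E\Ent(q)+\E\sum_j q_j\KL(W_j\,\|\,\nu_j)\;.
\end{equation}
Moreover, with $\delta_j=1-\exp(-\KL(\nu_j\,\|\,W_j))$,
\begin{equation}\label{E:reverse}
  \TV(W_j,\nu_j)^2\le\delta_j
  \qquad\text{and}\qquad
  \KL(W_j\,\|\,\nu_j)\le 2(2+\log n)\,\delta_j\;.
\end{equation}
\end{lemma}

The inequalities~\eqref{E:reverse} go back to~\cite{BH} and~\cite{BM}.
The last term of~\eqref{E:chain} is the entropy wasted inside the
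classes.

Let $\mu_j(w)$ be the mean of $u_w$ under $\nu_j$. We call the class
$Z_j$ \emph{$(\sigma,\rho)$-homogeneous} if
\begin{equation}\label{E:homog}
  \Cov_{\nu_j}(u_w)\preceq
  \bigl(\sigma^2+\rho\,\|\mu_j(w)\|^2\bigr)\Id
  \qquad\text{for all } w\in\Delta\;,
\end{equation}
and \emph{$\sigma$-homogeneous} if this holds with $\rho=0$. The
covariance is taken over the original, unweighted class; $w$ only
selects the model. The condition concerns one direction at a time, so
the vectors $u_w(z)$ can lie at distance $\sigma\sqrt m$ from their
mean. A $\sigma$-homogeneous class, trained on its own, has
$\V[X]\le m\sigma^4$. For the loss $\frac12\|z-\theta\|^2$, a class is
$\sigma$-homogeneous exactly when its covariance is at most
$\sigma^2\Id$.

The two sides of~\eqref{E:informal} are
\begin{align*}
  E_\sigma(Z)&=\min\{\Ent(p): \text{all classes are $\sigma$-homogeneous}\}\;,\\
  I_\lambda(Z)&=\inf\{I(W): \V[X_W]\le m\lambda^2\ \text{almost surely}\}\;.
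\end{align*}
Both are finite, because single points are $0$-homogeneous.

\medskip

For Theorem~\ref{T:exact} we consider two families of \emph{standard
losses}. The first is least squares,
$L(z,\theta)=\frac12(y-\langle\theta,x\rangle)^2$ with $x\ne0$. The
second is
\[
  L(z,\theta)=\log\Bigl(1+\sum_{c\in\mathcal C_z}e^{\langle\theta,c\rangle}\Bigr)\;,
\]
where each $\mathcal C_z$ is a finite family of vectors lying in some
open half-space $\{c:\langle v_z,c\rangle>0\}$. This includes multinomial
logistic regression on arbitrary nonzero features, with
$c=(e_{y'}-e_y)\otimes x$ for $y'\ne y$. Put
$R(w)=\inf_\theta f_w(\theta)$, and call $w$ \emph{pure} if $R(w)=0$.
This means that its support is fitted exactly, respectively is linearly
separable.

The infimum need not be attained, so we make the usual reduction for
each support $S\subset Z$. For least squares, let $L^S=L$ and let $F_S$
be the span of the inputs in $S$. For the second family, let
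$\mathcal C_S=\bigcup_{z\in S}\mathcal C_z$. Call $c\in\mathcal C_S$
\emph{separable} if some linear form is nonpositive on $\mathcal C_S$
and negative at $c$. Let $L^S$ be $L$ with the separable terms dropped,
and let $F_S$ be the span of the remaining vectors.

\begin{lemma}\label{L:hess}
For a standard loss, $R$ is continuous on $\Delta$. If $w$ has support
$S$, then $\sum_z w(z)L^S(z,\cdot)$ has a unique minimizer $\theta_w$ in
$F_S$, with value $R(w)$ and positive definite Hessian $H_w$ on $F_S$.
These depend smoothly on the positive weights, and
\begin{equation}\label{E:hess}
  \frac{\partial^2R}{\partial w(z)\,\partial w(z')}=X_w(z,z')
  \qquad(z,z'\in S)\;.
\end{equation}
\end{lemma}

Here, and in Theorem~\ref{T:exact}, $u_w$ and $X_w$ are computed from
$L^S$ on $F_S$. If $f_w$ has a nondegenerate minimizer, the reduction
changes nothing.

\section{Main results}\label{S:main}

Fix a context in which the self-influences are bounded,
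$|X_w(z,z)|\le D$ for all $w$ and $z$. Fix $\lambda>0$ and
$0<\varepsilon<1$, and put $\gamma=\sqrt\varepsilon/(2D)$. Starting from
$w_0$, the \emph{purification process} repeats the following steps.
\begin{enumerate}
\item Train on $w_t$ and put $X_t=X_{w_t}$. If
  $\V[X_t]\le m\lambda^2$, stop.
\item Draw a point $z'$ from $w_t$ and an independent fair sign $\xi$.
\item Set $w_{t+1}(z)=w_t(z)\bigl(1+\xi\gamma X_t(z,z')\bigr)$ for all $z$.
\end{enumerate}
In the \emph{spectral variant}, $\Pi_t$ is the projection onto the
eigenvectors of $A_{w_t}$ with eigenvalue above $\lambda$. We then use
$X_t(z,z')=-\langle u_{w_t}(z),\Pi_t u_{w_t}(z')\rangle$ and stop when
$\Pi_t=0$. This keeps only the large eigenvalues of the influence
matrix.

In both variants let $T$ be the stopping time, let $W=w_T$, and define
the area
\[
  \Area=\frac{\gamma^2}{2}\;\E\sum_{t<T}\V[X_t]\;.
\]
The final block satisfies $\V[X_W]\le m\lambda^2$ and
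$\|A_W\|\le\Lambda$. Here $\Lambda=\lambda\sqrt m$ for the plain process
and $\Lambda=\lambda$ for the spectral variant.

\begin{theorem}\label{T:area}
In both variants $\E T\le 8D^2\log n/(\varepsilon\lambda^2)$, the output
$W$ is a stratification, and
\begin{equation}\label{E:areaI}
  \Area\le I(W)\le(1+\varepsilon)\Area\;.
\end{equation}
Let $\lambda\ge 8(2+\log n)\sigma^2/\varepsilon$. Then for every
partition of $Z$ into $\sigma$-homogeneous classes,
\begin{equation}\label{E:compete}
  I(W)\le\frac{\Ent(p)}{1-\varepsilon}
  \qquad\text{and}\qquad
  \E\sum_j q_j\TV(W_j,\nu_j)^2\le\frac{\varepsilon}{2}\;.
\end{equation}
In particular,
\[
  \frac{I_\lambda(Z)}{1+\varepsilon}\;\le\;\Area\;\le\;
  \frac{E_\sigma(Z)}{1-\varepsilon}\;.
\]
\end{theorem}

The second inequality in~\eqref{E:compete} says that the process changes
the proportions of the classes but hardly changes the classes
themselves. The proof is on page~\pageref{P:area}; its main steps are as
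follows.

By~\eqref{E:chain} we must bound the waste $\KL(W_j\,\|\,\nu_j)$. Its
growth is governed by the gradient covariance of the \emph{reweighted}
class, about which~\eqref{E:homog} says nothing. We therefore follow the
geometric mean of the weights on each class,
\[
  \Gamma_j(t)=|Z_j|\prod_{z\in Z_j}w_t(z)^{1/|Z_j|}\;.
\]
It starts at $p_j$ and ends at $q_j(1-\delta_j)$. Its logarithm is an
average over the \emph{original} class, so its drift is controlled
by~\eqref{E:homog}. The stopping rule makes that drift a small multiple
of the entropy produced in the same step. This gives
\[
  \E\sum_j q_j\delta_j\le\frac{4\sigma^2}{\lambda}\,\Area\;.
\]
By~\eqref{E:reverse} the waste is then at most $\varepsilon I(W)$, and it
can be absorbed into the left side of~\eqref{E:chain}.

\medskip

If training returns stationary points, then $\mu_j(w)$ is the normalized
gradient of the loss of class $j$. The hypothesis of the next statement
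then says that no model is nearly stationary for two classes at once. We
write $h$ for the binary entropy.

\begin{corollary}\label{C:sep}
In the setting of~\eqref{E:compete}, let $\varepsilon\le1/18$. Suppose
that for each $w$ at most one class satisfies
$\|\mu_j(w)\|^2\le4\Lambda/(\varepsilon p_j)$. Then there is an index
$\hat\jmath$, determined by $W$, whose law is within $9\varepsilon$ of
$p$ in total variation, such that
$\E\TV(W,\nu_{\hat\jmath})\le9\varepsilon+\sqrt\varepsilon$. Furthermore
\[
  \frac{\Ent(p)-h(9\varepsilon)-9\varepsilon\log\ell}{1+\varepsilon}
  \;\le\;\Area\;\le\;\frac{\Ent(p)}{1-\varepsilon}\;.
\]
\end{corollary}
(Proof on page~\pageref{P:sep}.)

\medskip

We turn to ordinary partitions. Identify a set $S\subset Z$ with the
uniform vector on it. Fix any context and $\lambda\ge0$. The
\emph{division algorithm} starts with the single block $Z$. While some
block $S$ has $\|A_S\|>\lambda$, it does the following.
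\begin{enumerate}
\item Take a top unit eigenvector $e$ of $A_S$, and put
  $g(z)=\langle e,u_S(z)\rangle$ and $\phi=g|g|$.
\item Draw $\tau$ uniformly between $\min_S\phi$ and $\max_S\phi$.
\item Replace $S$ by $S\cap\{\phi\le\tau\}$ and $S\cap\{\phi>\tau\}$,
  and train on both.
\end{enumerate}
On $S$, the score $g$ is a leading eigenvector of the influence matrix.
The choice of $\tau$ is the one used to prove Cheeger's inequality.
Single points have $A_S=0$, so at most $2n-1$ models are trained.

Let $\mathcal P$ be the final partition, and let $\Ent(\mathcal P)$ be
the entropy of its proportions. A point is \emph{misplaced} if its block
contains at most half of its class.

\begin{theorem}\label{T:cut}
Suppose that $Z$ has a partition into $\ell$ classes that are
$(\sigma,\rho)$-homogeneous, and that
\[
  \varepsilon:=32\,(1+\log n)\sqrt{\sigma^2/\lambda+\rho\,\ell}\;<\;1\;,
\]
where $\sigma^2/\lambda$ is read as $0$ if $\sigma=\lambda=0$. Then every
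block of $\mathcal P$ has $\|A_S\|\le\lambda$ and
$\V[X_S]\le m\lambda^2$, and
\[
  \E\Ent(\mathcal P)\le\frac{\Ent(p)}{1-\varepsilon}\;.
\]
The expected fraction of misplaced points is at most $\varepsilon$. If a
block $S$ contains more than half of $Z_j$, then
$\|\mu_j(S)\|\le2\sigma+\sqrt{8\lambda/p_j}$.
\end{theorem}
(Proof on page~\pageref{P:cut}.)

For $\rho=0$ there is no restriction on $\ell$. If no model satisfies
the last bound for two classes at once, then $\mathcal P$ agrees with
the true partition outside the misplaced points.

\medskip

Our last theorem needs no classes. For a standard loss, define the
\emph{influence diffusion} by
\begin{equation}\label{E:sde}
  dw_t(z)=w_t(z)\,\langle u_{w_t}(z),dB_t\rangle\;,
\end{equation}
where $B$ is a Brownian motion in $\R^m$ and the initial vector is
$w_0$. A point is deleted when its weight reaches zero. The relative
changes of the weights at $z$ and $z'$ have covariance
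$-X_{w_t}(z,z')\,dt$.

\begin{theorem}\label{T:exact}
For every sample and every standard loss, the influence diffusion exists
for all time and converges almost surely. Its limit $W$ is a
stratification into pure blocks, and
\begin{equation}\label{E:exact}
  \frac12\,\E\int_0^\infty\V[X_{w_t}]\,dt=R(w_0)\;,\qquad
  \frac12\,\E\int_0^\infty\tr A_{w_t}\,dt=I(W)\;.
\end{equation}
\end{theorem}
(Proof on page~\pageref{P:exact}.)

\begin{corollary}\label{C:mix}
Suppose that each input $x$ occurs in $Z$ with distinct labels
$y_1(x),\dots,y_\ell(x)$, in the proportions $p_1,\dots,p_\ell$. The
labeling functions $y_j$ are arbitrary. Let $P(\cdot|x)$ be this law of
the label. Then for multinomial logistic regression,
\[
  \frac12\,\E\int_0^\infty\V[X_{w_t}]\,dt
  =\Ent(p)+\inf_\theta\frac1n\sum_{(x,y)\in Z}
  \KL\bigl(P(\cdot|x)\,\|\,P_\theta(\cdot|x)\bigr)\;.
\]
Thus the area equals the mixing entropy if and only if the model can
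approximate $P$ arbitrarily well on the sample.
\end{corollary}
(Proof on page~\pageref{P:mix}.)

\section{Applications}\label{S:appl}

We first make the hypothesis of Corollary~\ref{C:sep} concrete. Suppose
that training returns stationary points, that $H_w\preceq\beta\Id$, and
that $f_{\nu_j}$ is $\kappa$-strongly convex with minimizer $\theta_j$.
Then $\|\mu_j(w)\|\ge\kappa\|\theta_w-\theta_j\|/\sqrt\beta$, so it
suffices that
\begin{equation}\label{E:sep}
  \|\theta_i-\theta_j\|>
  \frac2\kappa\sqrt{\frac{\beta\Lambda}{\varepsilon}}\,
  \bigl(p_i^{-1/2}+p_j^{-1/2}\bigr)\qquad(i\ne j)\;.
\end{equation}
For the spectral variant this does not involve the dimension.

Take the loss $\frac12\|z-\theta\|^2$, $\ell$ equal classes and a fixed
$\varepsilon$. The required distance is then of order
$\sigma\sqrt{\ell\log n}$. At most the logarithm can be removed, since
the $\ell$ points $\sigma\sqrt\ell\,e_j$ together form a single
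$\sigma$-homogeneous class.

\subsection{Mislabeled clusters}

Consider binary logistic regression with a ridge penalty,
\[
  L(z,\theta)=\log(1+e^{-y\langle\theta,x\rangle})+\tfrac\kappa2\|\theta\|^2\;,
\]
with the exact minimizer and Hessian, and with $\|x\|\le2$. Then
$\kappa\Id\preceq H_w\preceq(1+\kappa)\Id$ and
$\|\theta_w\|^2\le2/\kappa$.

Take a class with a fixed label whose inputs have second moment at most
$s^2\Id$ about a unit vector $c$. The gradient is
$\psi(\langle\theta,x\rangle)x+\kappa\theta$, where $|\psi|\le1$ and
$\psi$ is $\frac14$-Lipschitz. Along a unit vector $v$, it differs from
its value at $c$ by at most
\[
  |\langle v,x-c\rangle|+\tfrac14|\langle\theta,x-c\rangle|\;.
\]
Hence the class is $\sigma$-homogeneous with
$\sigma=s(\kappa^{-1/2}+\kappa^{-1})$.

As a model of the two-digit experiment of~\cite{HMR}, take two equal
clusters with linearly independent centers $c_1,c_2$, and flip a
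fraction $r\in(0,1)$ of the labels in each. Assume that the four
resulting classes satisfy the second moment bound. By the last estimate
and strong convexity, their minimizers tend, as $s\to0$, to positive
multiples of $\pm c_1$ and $\pm c_2$. So~\eqref{E:sep} holds for the
spectral variant once $s^2\log n$ is below a constant that depends only
on $\kappa$, $r$, $\varepsilon$ and $\langle c_1,c_2\rangle$. The process
then isolates the mislabeled points, and
\[
  \Area\approx\log2+h(r)
\]
with the errors given in Corollary~\ref{C:sep}. The right side is
largest at the equal mix.

\subsection{Regression from small batches}

Let each point $z\in Z_j$ be a batch of $k$ independent pairs
$(x,\langle\theta_j,x\rangle)$, with $x$ standard Gaussian in $\R^m$. Let
$L(z,\theta)$ be half the mean squared error on the batch. Train by
least squares and take $H_w=\Id$. Then
$\nabla L(z,\theta)=\Sigma_z(\theta-\theta_j)$, where $\Sigma_z$ is the
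second moment matrix of the inputs in the batch.

The entries of $G_z=\sqrt k(\Sigma_z-\Id)$ have bounded fourth moments,
and $\E\langle v,G_zv'\rangle^2\le2$ for unit vectors $v,v'$. Suppose
that each class has at least $C\ell m^4$ independent batches, for a
large absolute constant $C$. Apply Markov's inequality to the squared
Frobenius errors of the class averages of $G_z\otimes G_z$ and of
$\Sigma_z$. With probability at least $0.9$ these errors are at most $1$
and $\frac12$ in all classes. On that event, for all $w$ and $j$,
\[
  \Cov_{\nu_j}(u_w)\preceq\tfrac3k\|\theta_w-\theta_j\|^2\,\Id
  \qquad\text{and}\qquad
  \|\mu_j(w)\|\ge\tfrac12\|\theta_w-\theta_j\|\;.
\]
So the classes are $(0,12/k)$-homogeneous.

Theorem~\ref{T:cut} now applies with $\lambda=0$ once $k$ is a large
enough multiple of $\ell\log^2n/\varepsilon^2$, which can be far below
$m$. Every block is fitted exactly, and the expected entropy is at most
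$\Ent(p)/(1-\varepsilon)$. Every block that contains more than half of
$Z_j$ returns exactly $\theta_j$. No separation between the $\theta_j$
is needed.

\subsection{Sequence arrays}

The program of~\cite{HMR} grew out of work on aligned viral sequences,
where one lowers the dependence between pairs of columns.
Theorem~\ref{T:exact} connects the two settings.

Let $Z$ consist of $n$ distinct sequences, and fit the model with
independent columns by maximum likelihood. This is a standard loss, and
$R(w)$ is the sum of the column entropies. The diagonal blocks of $A_w$
are identity matrices. The singular values of the block for columns
$i\ne j$ are their canonical correlations, whose squares sum to
Pearson's coefficient $\chi^2_{ij}(w)$. Hence
\[
  \V[X_w]=\tr A_w+\sum_{i\ne j}\chi^2_{ij}(w)\;.
\]
Pure blocks are single sequences, so $I(W)=\log n$. Subtracting the two
identities in~\eqref{E:exact} gives
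\[
  \E\int_0^\infty\sum_{i<j}\chi^2_{ij}(w_t)\,dt
  =\sum_i\Ent(\text{column } i)-\log n\;.
\]
The right side is the total correlation of the array. It accounts for
dependence of all orders, although the left side only involves pairs of
columns.

\section{Discussion}\label{S:disc}

The conjecture that $\V[X]$ reflects heterogeneity holds after
integration along a purification. A single value of the variance gives
the current rate of entropy production. Example~\eqref{E:coin} shows
that two samples can have the same rate and very different entropies.
They differ in how long the purification takes.

The same example explains why we do not build on Theorem~2
of~\cite{HMR}. That theorem asserts that deleting $s$ random points
lowers the variance by about a fraction $2s/n$. In~\eqref{E:coin} with
$\bar y=\frac12$ and fixed $s$, the variance over distinct pairs is
$1+O(n^{-2})$ both before and after any such deletion. If the loss is
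not renormalized, the variance rises by about $2s/n$. The discrepancy
comes from a sign in Lemma~6 of~\cite{HMR}: influence is homogeneous of
degree $-1$ in the weights, so the right side of that lemma should be
negated.

Our results have limits. Theorems~\ref{T:area} and~\ref{T:cut} are
informative when the gradient differences between classes exceed the
noise within a class, direction by direction. This covers clustered
inputs and grouped observations. It does not cover single scalar labels
generated by different functions on the same inputs, as in the synthetic
experiments of~\cite{HMR}. There Theorem~\ref{T:exact} still yields pure
blocks and an exact area. However, those blocks need not be the
generating distributions, and $I(W)$ may be much larger than $\Ent(p)$.

Some assumption is unavoidable in that case, since splitting data into
two exact linear pieces is NP-hard~\cite{YCS}. For Gaussian inputs,
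mixtures of linear regressions can be learned in polynomial time from
high moments~\cite{CQW}. We also have not analyzed the classifier that
routes new inputs to the blocks. Finally, we do not know whether some
efficient algorithm achieves the entropy guarantee of
Theorem~\ref{T:cut} with $\lambda/\sigma^2$ independent of $n$.

\section{Proofs}\label{S:proofs}

\subsection{Proofs of basic facts}

\begin{proof}[Proof of Lemma~\ref{L:var}]
By definition $\sum_z w(z)u_w(z)=0$, which gives the centering. The
variance is therefore
\[
  \sum_{z,z'}w(z)w(z')\langle u_w(z),\Pi u_w(z')\rangle^2
  =\tr(\Pi A_w\Pi A_w)=\tr(\Pi A_w^2)\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:chain}]
We have $\KL(W\|w_0)=\KL(q\|p)+\sum_jq_j\KL(W_j\|\nu_j)$. Since
$\E q=p$, we also have $\E\KL(q\|p)=\Ent(p)-\E\Ent(q)$. This
proves~\eqref{E:chain}.

Let $b=\sum_z\sqrt{W_j(z)\nu_j(z)}\le1$. Jensen's inequality gives
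$b^2\ge1-\delta_j$, and the Cauchy--Schwarz inequality gives
$\TV(W_j,\nu_j)^2\le1-b^2\le\delta_j$. Next we claim that for $s\ge0$,
\begin{equation}\label{E:scalar}
  2s^2\log s-s^2+1\le(2+2\log^+s)(s-1)^2\;.
\end{equation}
For $s\le1$, the bound $\log s\le2(s-1)/(s+1)$ shows that the left side
is at most $(1-s)^2(1+3s)/(1+s)\le2(1-s)^2$. For $s\ge1$, the claim is
equivalent to $2(2s-1)\log s\le(s-1)(3s-1)$. This follows from
$2\log s\le s-1/s$ and $s+1/s\ge2$.

Apply~\eqref{E:scalar} with $s^2=W_j(z)/\nu_j(z)\le n$ and average over
$\nu_j$. We obtain
\[
  \KL(W_j\|\nu_j)\le(2+\log n)(2-2b)\le2(2+\log n)\,\delta_j\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:hess}]
As an infimum of linear functions, $R$ is upper semicontinuous. For any
$\eta\in(0,1)$, all $w'$ near $w$ satisfy $w'\ge(1-\eta)w$
coordinatewise. Since $L\ge0$, this gives $R(w')\ge(1-\eta)R(w)$. So $R$
is continuous.

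For least squares the claims about the minimizer are clear. For the
second family, add up linear forms that witness the separable vectors.
This gives $v^*$ with $\langle v^*,c\rangle<0$ for the separable $c$, and
$\langle v^*,c\rangle=0$ for the remaining ones. Hence
\begin{equation}\label{E:reduce}
  L^S(z,\theta)=\lim_{t\to\infty}L(z,\theta+tv^*)\le L(z,\theta)
  \qquad(z\in S)\;,
\end{equation}
and the reduced problem has infimum $R(w)$. The reduced losses depend
only on the projection of $\theta$ to $F_S$.

Let $0\ne v\in F_S$, and suppose that $\langle v,c\rangle\le0$ for all
remaining $c$. One of these inequalities is strict, because the remaining
vectors span $F_S$. Then $v+tv^*$, for large $t$, shows that this $c$ is
separable, a contradiction. So the reduced objective is coercive on
$F_S$. The Hessian of $L^S(z,\cdot)$ is the covariance of a law that
charges $0$ and every remaining $c\in\mathcal C_z$. Thus $H_w$ is positive
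definite on $F_S$.

In both families, the implicit function theorem shows that $\theta_w$ is
smooth in the positive weights, with
$\partial\theta_w/\partial w(z')=-H_w^{-1}\nabla L^S(z',\theta_w)$. By
stationarity, $\partial R/\partial w(z)=L^S(z,\theta_w)$.
Differentiating once more gives~\eqref{E:hess}.
\end{proof}

\subsection{Proofs for main results}

\begin{proof}[Proof of Theorem~\ref{T:area}]\label{P:area}
Write $A_t=A_{w_t}$, $u_t=u_{w_t}$ and $V_t=\V[X_t]$. For the plain
process put $\Pi_t=\Id$. By Lemma~\ref{L:var}, $V_t=\tr(\Pi_tA_t^2)$. In
both variants, for $t<T$,
\begin{equation}\label{E:key}
  V_t>\lambda^2\qquad\text{and}\qquad \tr(\Pi_tA_t)\le V_t/\lambda\;.
\end{equation}
For the spectral variant this holds because all retained eigenvalues
exceed $\lambda$. For the plain process it follows from
$\tr A_t\le\sqrt{mV_t}$ and $V_t>m\lambda^2$.

Put $b(z)=\gamma X_t(z,z')$. By the Cauchy--Schwarz inequality,
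$|b|\le\gamma D=\sqrt\varepsilon/2\le\frac12$. By Lemma~\ref{L:var},
$\sum_zw_t(z)b(z)=0$. So $w_t$ remains a positive probability vector, and
it is a martingale because the sign is fair.

\emph{Step 1: the entropy produced.} Let $K_t=\KL(w_t\|w_0)$. Averaging
over the sign gives
\[
  \E_\xi K_{t+1}-K_t=\sum_zw_t(z)\sum_{i\ge1}\frac{b(z)^{2i}}{2i(2i-1)}\;.
\]
The inner series lies between $b^2/2$ and $(1+\varepsilon)b^2/2$. The
average of $\sum_zw_t(z)b(z)^2$ over $z'$ is $\gamma^2V_t$. Hence, for
every $N$,
\[
  \frac{\gamma^2}2\,\E\sum_{t<T\wedge N}V_t\;\le\;\E K_{T\wedge N}
  \;\le\;(1+\varepsilon)\frac{\gamma^2}2\,\E\sum_{t<T\wedge N}V_t\;.
\]
Since $K_t\le\log n$, \eqref{E:key} gives
$\E T\le2\log n/(\gamma\lambda)^2$, which is the stated bound. In
particular $T$ is finite almost surely. Letting $N\to\infty$ gives
$\E W=w_0$ and~\eqref{E:areaI}.

\emph{Step 2: the geometric means.} Fix a partition into
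$\sigma$-homogeneous classes, and let
\[
  \Gamma_j(t)=\exp\Bigl(\sum_{z\in Z_j}\nu_j(z)\log\frac{w_t(z)}{\nu_j(z)}\Bigr)\;.
\]
Then $\Gamma_j(0)=p_j$ and $\Gamma_j(T)=q_j(1-\delta_j)$. By Jensen's
inequality $\Gamma_j(t)\le w_t(Z_j)$, so $\sum_j\Gamma_j(t)\le1$.

One step multiplies $\Gamma_j$ by $\exp(\E_{\nu_j}\log(1+\xi b))$. The
second derivative of $\log(1+x)$ is at least $-4$ on
$[-\frac12,\frac12]$. Expanding about the mean, we get
\[
  \E_{\nu_j}\log(1+\xi b)\ge\log(1+\xi\,\E_{\nu_j}b)-2\Var_{\nu_j}(b)\;.
\]
Exponentiating and averaging over the sign removes the linear term:
\[
  \E_\xi\Gamma_j(t+1)\ge\Gamma_j(t)\,e^{-2\Var_{\nu_j}(b)}
  \ge\Gamma_j(t)\bigl(1-2\Var_{\nu_j}(b)\bigr)\;.
\]
By~\eqref{E:homog},
$\Var_{\nu_j}(b)\le\gamma^2\sigma^2\|\Pi_tu_t(z')\|^2$. The average of
the right side over $z'$ is $\gamma^2\sigma^2\tr(\Pi_tA_t)$, which is at
most $\gamma^2\sigma^2V_t/\lambda$ by~\eqref{E:key}. So the conditional
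expected decrease of $\sum_j\Gamma_j$ in step $t$ is at most
$2\gamma^2\sigma^2V_t/\lambda$. We sum over $t<T\wedge N$ and let
$N\to\infty$. Using~\eqref{E:areaI} and the assumption on $\lambda$, we
find
\begin{equation}\label{E:waste}
  \E\sum_jq_j\delta_j=1-\E\sum_j\Gamma_j(T)
  \le\frac{4\sigma^2}{\lambda}\,\Area
  \le\frac{\varepsilon\,I(W)}{2(2+\log n)}\;.
\end{equation}

\emph{Step 3: absorbing the waste.} By~\eqref{E:chain},
\eqref{E:reverse} and~\eqref{E:waste},
\[
  I(W)\le\Ent(p)+\varepsilon I(W)\;.
\]
This is the first inequality in~\eqref{E:compete}. The second follows
from~\eqref{E:reverse}, \eqref{E:waste} and $I(W)\le\log n$. Finally
$I_\lambda(Z)\le I(W)$, because $\V[X_W]\le m\lambda^2$. Together
with~\eqref{E:areaI} this gives the last display of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:sep}]\label{P:sep}
Given $W$, draw an index $J$ from $q$. Since $\E q=p$, the law of $J$ is
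$p$. By~\eqref{E:compete}, the event $\TV(W_J,\nu_J)>\frac14$ has
probability at most $8\varepsilon$. The event $q_J<\varepsilon p_J$ has
probability at most $\sum_j\varepsilon p_j=\varepsilon$. Suppose that
neither occurs.

Let $\mu=\mu_J(W)$, and let $v$ be a unit vector with
$\langle v,\mu\rangle=\|\mu\|$. By Chebyshev's inequality, the set where
$\langle v,u_W\rangle\ge\|\mu\|-2\sigma$ has $\nu_J$-measure at least
$\frac34$. Its $W_J$-measure is then at least $\frac12$, so
\[
  \Lambda\ge\langle v,A_Wv\rangle
  \ge\tfrac12\,q_J\,(\|\mu\|-2\sigma)_+^2\;.
\]
Since $\sigma^2\le\Lambda/16$, it follows that
\[
  \|\mu\|\le2\sigma+\sqrt{2\Lambda/(\varepsilon p_J)}
  \le2\sqrt{\Lambda/(\varepsilon p_J)}\;.
\]

Let $\hat\jmath$ be the unique index with
$\|\mu_j(W)\|^2\le4\Lambda/(\varepsilon p_j)$, and let $\hat\jmath=1$ if
there is none. We have shown that $\hat\jmath\ne J$ with probability at
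most $9\varepsilon$. This gives the claim about the law of $\hat\jmath$,
and it says that $\E(1-q_{\hat\jmath})\le9\varepsilon$. By convexity,
\[
  \TV(W,\nu_{\hat\jmath})\le1-q_{\hat\jmath}+\sum_jq_j\TV(W_j,\nu_j)\;.
\]
By~\eqref{E:compete} and the Cauchy--Schwarz inequality, the last sum has
expectation at most $\sqrt\varepsilon$.

Finally, $\E\Ent(q)$ is the conditional entropy of $J$ given $W$. Fano's
inequality bounds it by $h(9\varepsilon)+9\varepsilon\log\ell$. The
bounds on $\Area$ now follow from~\eqref{E:chain}, \eqref{E:areaI}
and~\eqref{E:compete}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:cut}]\label{P:cut}
The bounds on $A_S$ and $\V[X_S]$ follow from the stopping rule and
Lemma~\ref{L:var}. Put $\vartheta=\sqrt{\sigma^2/\lambda+\rho\ell}$, and
note that $\varepsilon<1$ implies $\rho\le\frac14$. We say that a set
$S$ \emph{holds} class $j$ if $\nu_j(S)>\frac12$.

\emph{Step 1: classes held by a block.} Let $S$ hold class $j$. Write
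\[
  a=\|A_S\|\;,\quad q_j=\frac{|S\cap Z_j|}{|S|}\;,\quad
  \mu_j=\mu_j(S)\;,\quad s_j^2=\sigma^2+\rho\|\mu_j\|^2\;.
\]
Conditioning on an event of probability above $\frac12$ moves a mean by
at most one standard deviation. So in the direction of $\mu_j$, the
average of $u_S$ over $S\cap Z_j$ is at least $\|\mu_j\|-s_j$. This gives
$a\ge q_j(\|\mu_j\|-s_j)_+^2$. Since $s_j\le\sigma+\frac12\|\mu_j\|$, we
obtain
\begin{equation}\label{E:held}
  \|\mu_j\|\le2\sigma+2\sqrt{a/q_j}
  \qquad\text{and}\qquad
  s_j^2\le3\sigma^2+8\rho a/q_j\;.
\end{equation}
A final block has $a\le\lambda$, and $q_j>p_j/2$. This proves the last
claim of the theorem. A block that is split has $a>\lambda$, and
then~\eqref{E:held} gives
\begin{equation}\label{E:noise}
  \sum_{j\text{ held by }S}q_js_j^2\le3\sigma^2+8\rho\ell a
  \le8a\vartheta^2\;.
\end{equation}

\emph{Step 2: the entropy gained by a split.} Let $S$ be split into $S'$
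and $S''$. On $S$ the score $g$ has mean $0$ and variance $a>0$. Put
$\alpha=|S|/n$ and $M=\max_S\phi-\min_S\phi>0$. Two points $z,z'\in S$
are separated with probability $|\phi-\phi'|/M$, where a prime denotes
the value at $z'$. Considering equal and opposite signs shows that
\begin{equation}\label{E:cheeger}
  \tfrac12(g-g')^2\le|\phi-\phi'|\le|g-g'|\,(|g|+|g'|)\;.
\end{equation}

The entropy of the partition increases by $\alpha\,h(x)$, where
$x=|S'|/|S|$. We have $h(x)\ge2x(1-x)$, and the latter is the
probability that two independent uniform points of $S$ are separated.
By~\eqref{E:cheeger}, the expected increase is at least $\alpha a/M$.

\emph{Step 3: the damage done by a split.} For the current partition put
\[
  \psi_j=\min\Bigl\{\tfrac12,\;1-\max_{S}\nu_j(S)\Bigr\}\;,\qquad
  \Psi=\sum_jp_j\psi_j\;,
\]
where the maximum is over the blocks. Initially $\Psi=0$. Splitting $S$
changes $\psi_j$ only if $S$ holds class $j$. In that case the increase
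is at most
\[
  \min\{\nu_j(S'),\nu_j(S'')\}\le4\,\nu_j(S')\,\nu_j(S'')\;.
\]
Let $\omega$ be the restriction to $S\times S$ of
$\sum_jp_j\,\nu_j\otimes\nu_j$, where the sum is over the classes held by
$S$. The expected increase of $\Psi$ is then at most
$\frac2M\int|\phi-\phi'|\,d\omega$.

The score $g$ is defined on all of $Z$, and $\Var_{\nu_j}(g)\le s_j^2$
by~\eqref{E:homog}. Using $p_j\nu_j(S)=\alpha q_j$ and~\eqref{E:noise},
and summing over the held classes, we get
\begin{align*}
  \int(g-g')^2\,d\omega
  &\le2\sum_jp_j\nu_j(S)\Var_{\nu_j}(g)\le16\,\alpha a\vartheta^2\;,\\
  \int(|g|+|g'|)^2\,d\omega
  &\le4\sum_jp_j\int_Sg^2\,d\nu_j\le4\,\alpha a\;.
\end{align*}
By~\eqref{E:cheeger} and the Cauchy--Schwarz inequality, the expected
increase of $\Psi$ is at most $16\vartheta\alpha a/M$. By Step~2 this is
at most $16\vartheta$ times the expected increase of the entropy. There
are at most $n-1$ splits, and summing over them gives
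\begin{equation}\label{E:damage}
  \E\Psi\le16\,\vartheta\;\E\Ent(\mathcal P)
\end{equation}
for the final partition.

\emph{Step 4: absorbing the waste.} The misplaced fraction of class $j$
is $\psi_j$ if some block holds it, and it is $1=2\psi_j$ otherwise. So
at most a fraction $2\Psi$ of all points is misplaced.
By~\eqref{E:damage}, the expectation of this fraction is at most
$32\vartheta\log n\le\varepsilon$.

Apply~\eqref{E:chain} to the stratification given by a fixed outcome
$\mathcal P$. Its last term is the average over $z$ of
$\log(1/\nu_j(S))$, where $Z_j$ and $S$ are the class and the block of
$z$. The misplaced points contribute at most $2\Psi\log n$. The others
contribute at most
\[
  \sum_jp_j(1-\psi_j)\log\frac1{1-\psi_j}\le\Psi\;.
\]
Therefore $\Ent(\mathcal P)\le\Ent(p)+2(1+\log n)\Psi$. Taking
expectations and using~\eqref{E:damage} gives
$\E\Ent(\mathcal P)\le\Ent(p)+\varepsilon\,\E\Ent(\mathcal P)$, as
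required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:exact}]\label{P:exact}
\emph{Step 1: construction.} On the open face of $\Delta$ with support
$S$, the coefficients of~\eqref{E:sde} are smooth by
Lemma~\ref{L:hess}. They are tangent to the face, because
$\sum_zw(z)u_w(z)=0$. So there is a unique solution up to the time
$\zeta=\lim_k\zeta_k$. Here $\zeta_k$ is the minimum of $k$ and the first
time at which a weight in $S$ is at most $1/k$.

The solution is a bounded continuous local martingale, so it has a limit
as $t\uparrow\zeta$. If $\zeta<\infty$, this limit has a smaller support,
and we restart there. After at most $n-1$ restarts we reach a stage that
lasts forever. The concatenated process is a bounded continuous
martingale. It converges almost surely to some $W$ with $\E W=w_0$.

\emph{Step 2: the drifts.} Within a stage,
\[
  d\langle w(z),w(z')\rangle_t=-w_t(z)\,w_t(z')\,X_{w_t}(z,z')\,dt\;.
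\]
By It\^o's formula and~\eqref{E:hess}, the drift of $R(w_t)$ is
\[
  -\frac12\sum_{z,z'}w_t(z)\,w_t(z')\,X_{w_t}(z,z')^2
  =-\frac12\V[X_{w_t}]\;.
\]
The Hessian of $\KL(w\|w_0)$ is diagonal with entries $1/w(z)$. Its drift
is therefore
\[
  \frac12\sum_zw_t(z)\|u_{w_t}(z)\|^2=\frac12\tr A_{w_t}\;.
\]

Up to time $\zeta_k$ the stochastic integrals have mean zero. Both
functions are continuous and bounded on $\Delta$, and both drifts have a
fixed sign. We may thus let $k\to\infty$, by bounded and monotone
convergence, and add up the stages. This gives the second identity
in~\eqref{E:exact}, and also
\begin{equation}\label{E:almost}
  \frac12\,\E\int_0^\infty\V[X_{w_t}]\,dt=R(w_0)-\E R(W)\;.
\end{equation}

\emph{Step 3: purity.} Fix a path on which $w_t$ converges and the
integral in~\eqref{E:almost} is finite. Let $S$ be the support during the
last stage. There are times $t_k\to\infty$ with $\V[X_{w_{t_k}}]\to0$.
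Write $\theta_k$ for the models at these times. The Hessians of the
losses $L^S(z,\cdot)$ are bounded by some $\beta\Id$, so
\[
  \sum_zw_{t_k}(z)\,\|\nabla L^S(z,\theta_k)\|^2
  \le\beta\tr A_{w_{t_k}}
  \le\beta\sqrt{m\,\V[X_{w_{t_k}}]}\longrightarrow0\;.
\]
Hence $\nabla L^S(z,\theta_k)\to0$ whenever $W(z)>0$.

This forces $L^S(z,\theta_k)\to0$. For least squares the reason is that
$x\ne0$. For the second family, choose $\eta>0$ with
$\langle v_z,c\rangle\ge\eta$ on $\mathcal C_z$. Then
\[
  \langle v_z,\nabla L^S(z,\theta)\rangle
  \ge\eta\,\bigl(1-e^{-L^S(z,\theta)}\bigr)\;,
\]
which gives the claim. Now $R(W)\le\sum_zW(z)L^S(z,\theta_k)$, directly
for least squares and by~\eqref{E:reduce} for the second family. So
$R(W)=0$, and~\eqref{E:almost} becomes the first identity
in~\eqref{E:exact}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:mix}]\label{P:mix}
The mean loss over the points with input $x$ is
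\[
  -\sum_jp_j\log P_\theta(y_j(x)|x)
  =\Ent(p)+\KL\bigl(P(\cdot|x)\,\|\,P_\theta(\cdot|x)\bigr)\;,
\]
because the labels $y_j(x)$ are distinct. Averaging over the inputs and
taking the infimum over $\theta$ gives $R(w_0)$. Now apply
Theorem~\ref{T:exact}.
\end{proof}

\end{document}
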